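\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bE{\mathbb{E}}

\begin{document}

\title{Bounding the core with few equalities\\ when many coalitions are feasible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only the coalitions of a set system $\cF$ on $n$ players are feasible, the core of a game can be unbounded. Grabisch proposed to repair this by turning core inequalities into equalities, and found the least number $\nu$ of equalities when $\cF$ is a distributive lattice. We consider all set systems for which the repair is possible, namely those whose characteristic vectors span $\bR^n$. We show that if a proportion $2^{-t}$ of the coalitions is feasible, then $\nu\leq t+\log_2(t+1)+O(1)$, whatever the number of players. The sharp inequality $|\cF|\leq(\nu+2)2^{n-\nu-1}$ holds when $\nu\leq 2$ and when $\nu$ exceeds an absolute constant, and in the latter case we find all extremal systems. The main step is a structure theorem valid for every $\nu$: above the size $(\nu+O(1))2^{n-\nu-2}$, the min-max formula of the lattice case remains true. It follows that, for $\ell$ large enough, a $d$-dimensional 0/1-polytope in which any $\ell$ vertices lie on a common facet has at most $(\ell+1)2^{d-\ell}$ vertices. This is a geometric counterpart of a theorem of Brace and Daykin.
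\end{abstract}

\section{Introduction}
A solution of a cooperative game tells the players how to divide what they earn together. The core retains the divisions under which every coalition receives at least its own worth. If all coalitions can form, the core is a polytope, because the constraints on single players and on the total already confine it to a simplex (see, e.g., \cite{sha71}).

In many models only the coalitions of some set system $\cF$ can form. This system may come from precedence constraints \cite{fake92}, a convex geometry \cite{bileji99} or an antimatroid \cite{albibrji04}, among other structures surveyed in \cite{gra13}. The core may then be unbounded, and Derks and Reijnierse \cite{dere98} characterized the set systems for which this happens.

Building on \cite{grxi11}, Grabisch \cite{gra11} proposed to restore boundedness by paying certain coalitions exactly their worth. A collection of coalitions achieving this is called \emph{normal}, and we write $\nu=\nu(\cF)$ for the least size of a normal collection. For the lattice of downsets of a partial order on the players, Grabisch proved that $\nu$ is the height of the order. His proof gives a min-max formula: a longest chain of players yields $\nu$ directions of unboundedness, no two of which can be removed by the same equality. The resulting bounded faces of the core were studied further, again on lattices, in \cite{grsu12,grsu14}.

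An arbitrary set system on $n$ players is not described by such an order. It has a normal collection exactly when it has \emph{full rank}, that is, when its characteristic vectors span $\bR^n$. Linear algebra then gives $\nu\leq n-1$, with equality for a single maximal chain of coalitions, where almost all cooperation is forbidden. This suggests the following question: \emph{Can a mild restriction of cooperation be expensive to repair? How many equalities may be needed when only the number of feasible coalitions is known, and which set systems need the most?}

A natural candidate is a hierarchy in which $\nu+1$ players form a chain and the others are free. It needs $\nu$ equalities and has $(\nu+2)2^{n-\nu-1}$ feasible coalitions. We prove that every set system of full rank satisfies
\begin{equation}\label{eq:main}
|\cF|\leq(\nu+2)\,2^{n-\nu-1},
\end{equation}
provided that $\nu\leq 2$ or $\nu\geq\nu_0$, where $\nu_0$ is an absolute constant. For $\nu\geq\nu_0$ we also find all cases of equality. For every $\nu$, inequality (\ref{eq:main}) holds with $\nu+O(1)$ in place of $\nu+2$. Hence
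\[
t+\log_2(t+1)+O(1)
\]
equalities suffice for any full rank system containing a proportion $2^{-t}$ of all coalitions. This does not depend on $n$, and is optimal up to the additive constant. These results come from a structure theorem: the min-max formula of the lattice case holds for every full rank system with more than $(\nu+c)2^{n-\nu-2}$ coalitions, $c$ being an absolute constant. This threshold is best possible up to the value of $c$. We leave (\ref{eq:main}) open for $3\leq\nu<\nu_0$.

Two earlier lines of work are close to ours. Brace and Daykin \cite{brda71} proved that if a family of sets covers a $d$-element set but no $\ell\geq2$ of its members do, then it has at most $(\ell+2)2^{d-\ell-1}$ members. Frankl and Kupavskii \cite{frku24} obtained the same bound for families, contained in no facet of the cube, of which any $\ell$ members lie on a common facet of the cube. In both theorems the hyperplanes involved are the facet hyperplanes of the cube. In our problem they are arbitrary, and there may be exponentially many of them. For large $\ell$ we obtain the Brace--Daykin bound for the faces of an arbitrary full-dimensional cone generated by 0/1 vectors.

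Secondly, $\nu$ is the \emph{codegree} of a point configuration in the sense of Nill and Padrol \cite{nipa15}, and the min-max formula asks for what they call a weak Cayley decomposition of length $\nu$. Their structure theorem is informative when $\nu$ exceeds two thirds of the dimension, whereas here $n$ may be arbitrarily large compared to $\nu$. Our main new tool bridges this gap. It shows that five suitable equalities leave an unbounded part of dimension only $O(t^2)$, whatever $n$.

Section~\ref{sec:prel} collects definitions and basic facts. Section~\ref{sec:tight} solves the problem for the set systems satisfying the min-max formula. Section~\ref{sec:gene} proves the structure theorem, deduces the general bounds, and applies them to regular set systems and to 0/1-polytopes.

Logarithms are in base 2. The constants $c,c_1,c_2,c_3$, and those hidden in $O(\cdot)$, are absolute. Small sets are written without braces, as in $123$ for $\{1,2,3\}$.

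\section{Preliminaries}\label{sec:prel}
\subsection{Set systems and normal collections}
Let $N:=\{1,\ldots,n\}$. A \emph{set system} is a collection $\cF\subseteq2^N$ containing $\emptyset$ and $N$, and a \emph{game} is a map $v:\cF\rightarrow\bR$ with $v(\emptyset)=0$. The characteristic vector of $S$ is $1_S$, and $x(S):=\langle x,1_S\rangle$. We say that $S$ lies in a subspace if $1_S$ does. The \emph{core} of $v$, and the core \emph{restricted} by a collection $\cT\subseteq\cF$, are
\begin{align*}
\cC(v)&:=\{x\in\bR^N\mid x(N)=v(N),\ x(S)\geq v(S)\text{ for all }S\in\cF\},\\
\cC_\cT(v)&:=\{x\in\cC(v)\mid x(S)=v(S)\text{ for all }S\in\cT\}.
\end{align*}
If $\cC_\cT(v)$ is nonempty, its recession cone is $\cC_\cT(0)$. The collection $\cT$ is \emph{normal} if $\cC_\cT(0)=\{0\}$, which means that $\cC_\cT(v)$ is bounded (possibly empty) for every $v$. By a \emph{ray} we mean any nonzero vector of $\cC(0)$.

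A normal collection exists if and only if $\cF$ itself is normal, that is, if and only if the vectors $1_S$, $S\in\cF$, span $\bR^N$. \emph{From now on, all set systems are assumed to have this property, called full rank.} We denote by $\nu=\nu(\cF)$ the least size of a normal collection, and we put
\[
k:=n-\nu .
\]

\subsection{Subspaces, the cube and entropy}\label{sec:cube}
For every subspace $W\subseteq\bR^N$ of dimension $d$, there is a set $J$ of $d$ players such that the restriction map $W\rightarrow\bR^J$ is an isomorphism. We call $J$ a \emph{coordinate set} for $W$. It follows that an affine subspace of dimension $d$ contains at most $2^d$ vertices of the cube, a well-known remark (see \cite{odl88}).

The relative entropy of two laws on a finite set is $D(P\|Q):=\sum_\omega P(\omega)\log\frac{P(\omega)}{Q(\omega)}$. We use the chain rules for entropy and relative entropy, and three standard inequalities \cite{coth06}. The entropy of a bit of mean $p$ is at most $1-(p-\frac12)^2$. Moreover, if $P$ vanishes wherever $Q$ does, and $A$ is an event with $P(A)>0$, then
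\begin{equation}\label{eq:kl}
P(A)\log\frac1{Q(A)}-1\ \leq\ D(P\|Q)\ \leq\ \frac1{\ln2}\sum_{Q(\omega)>0}\frac{(P(\omega)-Q(\omega))^2}{Q(\omega)} .
\end{equation}

\subsection{Equalities implied by a collection}
Imposing some equalities may force others. For $\cT\subseteq\cF$ we define
\[
E(\cT):=\cC_\cT(0)^\perp,\qquad g(\cT):=\dim E(\cT)-|\cT|,
\]
and call $g(\cT)$ the \emph{gain} of $\cT$. The subspace $E(\cT)$ grows with $\cT$, and contains $N$ and all members of $\cT$. It equals $\bR^N$ if and only if $\cT$ is normal.

\begin{lemma}\label{lem:gain}
Let $\cT\subseteq\cF$.
\begin{itemize}
\item[(i)] If a combination of vectors $1_S$, $S\in\cF$, with positive coefficients belongs to $E(\cT)$, then each of these vectors does.
\item[(ii)] $g(\cT)\leq k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $x\in\cC_\cT(0)$ the numbers $x(S)$ are nonnegative, and a positive combination of them vanishes. Hence they all vanish.

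(ii) If $\cT$ is not normal, some feasible coalition lies outside $E(\cT)$, by full rank. Adding it to $\cT$ increases $\dim E(\cT)$. Repeating this, we get $\nu\leq|\cT|+n-\dim E(\cT)$.
\end{proof}

\subsection{Separated rays}\label{sec:sep}
Rays $r_1,\ldots,r_m$ are \emph{separated} if for each $S\in\cF$ there is at most one $i$ with $r_i(S)>0$. They partition $\cF$ into \emph{classes}
\[
\cF_i:=\{S\in\cF\mid r_i(S)>0\}\quad(1\leq i\leq m),\qquad
\cF_0:=\cF\setminus(\cF_1\cup\cdots\cup\cF_m).
\]
By full rank, $\cF_1,\ldots,\cF_m$ are nonempty, so the rays are linearly independent. For $I\subseteq\{1,\ldots,m\}$, let $W_I$ be the subspace orthogonal to all $r_j$ with $j\notin I$. It has dimension $n-m+|I|$, and contains $\cF_0$ and the classes $\cF_i$, $i\in I$.

We denote by $h=h(\cF)$ the largest number of separated rays. A normal collection must meet each of $\cF_1,\ldots,\cF_m$, hence
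\[
h\leq\nu .
\]
We say that $\cF$ is \emph{tight} if $h=\nu$. The lattice of downsets of a partial order on $N$ is tight, and $h$ is then the height of the order \cite[Lemma 2 and Theorem 2]{gra11}. Indeed, a longest chain $i_0<\cdots<i_h$ gives the separated rays $1_{i_{j-1}}-1_{i_j}$.

Consider the half-lines spanned by the nonzero images of the feasible coalitions in $\bR^N/E(\cT)$. We say that $\cT$ is \emph{simplicial} if these half-lines, each counted once, are linearly independent. The next lemma is essentially Theorem A of Nill and Padrol \cite{nipa15}, applied in this quotient. We include a proof for completeness.

\begin{lemma}\label{lem:np}
Let $\cT\subseteq\cF$.
\begin{itemize}
\item[(i)] If $g(\cT)=k$, then $\cT$ is simplicial.
\item[(ii)] $\nu-h\leq|\cT|+2(k-g(\cT))$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $\cT$ is not simplicial. Choose one coalition on each half-line, and take a minimal dependent subset of these. We obtain disjoint collections $\cA,\cB$ with $|\cA|\leq|\cB|$, and positive numbers $\lambda_S$, such that
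\[
\sum_{S\in\cB}\lambda_S1_S-\sum_{S\in\cA}\lambda_S1_S\in E(\cT).
\]
By Lemma~\ref{lem:gain}(i), $\cA\neq\emptyset$. Since the half-lines are distinct, $|\cB|\geq2$. By Lemma~\ref{lem:gain}(i) again, $E(\cT\cup\cA)$ contains $\cA\cup\cB$, which has rank $|\cA|+|\cB|-1$ modulo $E(\cT)$. Therefore
\[
g(\cT\cup\cA)-g(\cT)\geq|\cB|-1\geq|\cA|/2>0 .
\]
In view of Lemma~\ref{lem:gain}(ii), this proves (i).

Repeating this step as long as possible, we reach a simplicial $\cT'\supseteq\cT$ with $|\cT'|\leq|\cT|+2(k-g(\cT))$. Representatives of its half-lines form a basis of $\bR^N/E(\cT')$. The dual basis, viewed in $E(\cT')^\perp$, consists of separated rays. Thus $h\geq n-\dim E(\cT')\geq\nu-|\cT'|$, which gives (ii).
\end{proof}

\section{Case of tight set systems}\label{sec:tight}
\subsection{Counting the coalitions}
The classes of a family of separated rays lie in half-subspaces with a common boundary. We first bound the number of vertices of the cube in such a figure.

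\begin{lemma}\label{lem:count}
Let $R\subseteq\bR^N$ be a subspace of dimension $d$ containing $1_N$, and let $w_1,\ldots,w_m$ be linearly independent modulo $R$. Let $q_0$ be the number of 0/1 vectors in $R$, and $q_i$ their number in $R+\bR_{>0}w_i$. Then
\begin{equation}\label{eq:count}
\tfrac12q_0+q_1+\cdots+q_m\leq(m+1)2^{d-1},
\end{equation}
and therefore $q_0+q_1+\cdots+q_m\leq(m+2)2^{d-1}$.

If the last inequality is an equality, then $R$ is spanned by the blocks of a partition of $N$, and each $w_i$ is, modulo $R$, a positive multiple of $1_{A_i}$ for some nonempty proper subset $A_i$ of a block.
\end{lemma}
\begin{proof}
Since $1_N\in R$, the map $x\mapsto2x-1_N$ preserves $R$ and the sets $R+\bR_{>0}w_i$. So we may count $\pm1$ vectors instead. Let $J$ be a coordinate set for $R$, and $I:=N\setminus J$. Then $R$ is the graph of a linear map $\phi:\bR^J\rightarrow\bR^I$ with $\phi(1_J)=1_I$. Adding vectors of $R$, we may assume $w_i\in\bR^I$. Whenever a positive multiple of $w_i$ has all its entries in $\{0,\pm1\}$, we replace $w_i$ by this multiple.

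For $y\in\{\pm1\}^J$, put $a_0(y):=1$ if $\phi(y)$ is a vertex of $\{\pm1\}^I$, and $a_0(y):=0$ otherwise. For $i\geq1$, let $a_i(y)$ be the number of $\lambda\neq0$ such that $\phi(y)+\lambda w_i$ is a vertex. A line contains at most two vertices, so $a_0(y)+a_i(y)\leq2$. We have $q_0=\sum_ya_0(y)$, and $q_i=\frac12\sum_ya_i(y)$ by central symmetry. Let $n_2$ and $n_0$ be the numbers of pairs $(y,i)$ with $i\geq1$ for which $a_i(y)=2$ and $a_i(y)=0$, respectively. Then (\ref{eq:count}) is equivalent to
\begin{equation}\label{eq:pairs}
n_2\leq n_0+2^d-q_0 .
\end{equation}

For nonempty $H\subseteq I$, let $G_H$ be the set of indices $i$ such that $w_i$ has entries in $\{0,\pm1\}$ and support $H$. Put $H(y):=\{b\in I\mid\phi_b(y)\neq\pm1\}$. Suppose $a_i(y)=2$. Then $\phi(y)$ is a third point on a line of direction $w_i$ through two vertices. Hence $a_0(y)=0$, $i\in G_{H(y)}$, and $\phi(y)$ agrees on $H(y)$ with a multiple of $w_i$. If this happens for two indices $i$, then $\phi(y)$ vanishes on $H(y)$, because the $w_i$ are not parallel. Let $Y_H$ be the set of those $y$ with $H(y)=H$ for which it happens at least twice. We obtain
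\begin{equation}\label{eq:n2}
n_2\leq2^d-q_0+\sum_H|Y_H|\,(|G_H|-1).
\end{equation}

Fix $H$ with $Y_H\neq\emptyset$, and fix $b_0\in H$. The linear form $\phi_{b_0}$ takes both values $0$ and $1$ on $\{\pm1\}^J$. By parity, one of its coefficients, say that of $y_j$, is not an integer. For $y\in Y_H$, let $y'$ be obtained by changing the sign of $y_j$, and let $z$ be the restriction of $\phi(y')$ to $H$. Then $z_{b_0}\notin2\bZ$.

We claim that $a_i(y')>0$ for at most one $i\in G_H$. For such an $i$ we can write $z=\sigma+\rho u$, where $\sigma\in\{\pm1\}^H$, $\rho>0$ and $u=\pm w_i$. Thus
\[
z_bu_b\in\{\rho+1,\rho-1\}\quad\text{for all }b\in H .
\]
Here $|\rho-1|<\rho+1$, and $\rho\neq1$ because $z_{b_0}\notin2\bZ$. If all $|z_b|$ are equal, then $z$ is a nonzero multiple of $u$. Otherwise $\rho+1=\max_b|z_b|$, and $u_b$ equals $z_b/(\rho+1)$ or $z_b/(\rho-1)$ according as $|z_b|$ is maximal or not. In both cases $z$ determines $w_i$ up to sign, which proves the claim.

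For fixed $H$ the map $y\mapsto y'$ is injective, and the sets $G_H$ are pairwise disjoint. Hence $n_0\geq\sum_H|Y_H|(|G_H|-1)$. Together with (\ref{eq:n2}) this gives (\ref{eq:pairs}), and so (\ref{eq:count}). The second inequality follows from $q_0\leq2^d$.

Suppose that the second inequality is an equality. Then $q_0=2^d$, so $a_0(y)=1$ and $a_i(y)\leq1$ for all $y$ and $i$. Equality then forces $a_i(y)=1$ throughout. Each form $\phi_b$ takes only the values $\pm1$ on $\{\pm1\}^J$, so its coefficient vector has norm one in both $\ell_1$ and $\ell_2$. Since $\phi_b(1_J)=1$, we get $\phi_b(y)=y_{j(b)}$ for some $j(b)\in J$. Therefore $R$ is spanned by the blocks $\{j\}\cup\{b\in I\mid j(b)=j\}$, $j\in J$.

Finally, $a_i(1_J)=1$ shows that $w_i$ is a multiple of $1_H$ for some nonempty $H\subseteq I$. Since $a_i(y)=1$, the vector $\phi(y)$ is constant on $H$ for every $y$. So $H$ is a proper subset of a block $B$, and we take $A_i=H$ or $A_i=B\setminus H$ according to the sign of the multiple.
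\end{proof}

\subsection{The extremal systems}
Partition $N$ into blocks. In each block $B$, select $|B|-1$ subsets, called \emph{special}, whose characteristic vectors together with $1_B$ are linearly independent. Declare feasible all unions of blocks, and all sets $A\cup U$ where $A$ is a special subset of some block and $U$ is a union of other blocks. (Unions may be empty.) We call the result a \emph{block system}.

\begin{theorem}\label{th:tight}
Every tight set system satisfies $|\cF|\leq(\nu+2)2^{n-\nu-1}$. The tight systems attaining this bound are exactly the block systems.
\end{theorem}
\begin{proof}
Take $\nu$ separated rays, put $R:=W_\emptyset$, and let $w_i$ be the characteristic vector of any member of $\cF_i$. Then $\dim R=k$, the class $\cF_0$ lies in $R$, and $\cF_i$ lies in $R+\bR_{>0}w_i$. Lemma~\ref{lem:count} gives the bound.

In case of equality, $\cF$ contains all the vectors counted in the lemma, and we get $k$ blocks and sets $A_1,\ldots,A_\nu$. These sets are independent modulo $R$, so a block $B$ contains at most $|B|-1$ of them. As $\nu=n-k$, it contains exactly $|B|-1$. The coalitions in $R+\bR_{>0}1_{A_i}$ are the unions of $A_i$ with blocks disjoint from $A_i$. So $\cF$ is a block system.

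Conversely, consider a block system with $d$ blocks. Its $n-d$ special sets form a basis modulo the span of the blocks, and the dual basis consists of separated rays. Every $x\in\cC(0)$ satisfies $x(B)=0$ for each block $B$, so the special sets form a normal collection. Hence $h=\nu=n-d$, and $|\cF|=2^d+\nu2^{d-1}$.
\end{proof}

\begin{example}\label{ex:chain}
For $0\leq\nu<n$, let $\cH_{n,\nu}$ be the lattice of downsets of the order $1<2<\cdots<\nu+1$, the other players being comparable to nobody. It is a block system: one block is $\{1,\ldots,\nu+1\}$, with special sets $1$, $12$, $123$, etc., and the other blocks are singletons.
\end{example}

\section{The general case}\label{sec:gene}
We now show that all sufficiently large set systems fall under the previous section.

\begin{theorem}\label{th:struct}
There is an absolute constant $c\geq2$ such that every set system of full rank with
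\[
|\cF|>(\nu+c)\,2^{n-\nu-2}
\]
is tight.
\end{theorem}

Only the value of $c$ can be improved, as the next example shows.

\begin{example}
Let $2\leq\nu\leq n-2$, and start from $\cH_{n-3,\nu-2}$. Add three new players $p,q,r$ to every coalition containing player 1. Then add the six coalitions $p,q,r,pq,pr,qr$. The new system has full rank and $\nu2^{n-\nu-2}+6$ members. If the coordinate $x_1$ is replaced by $x_1+x_p+x_q+x_r$, its cone $\cC(0)$ becomes the product of the old cone and $\bR_+^3$, and each inequality involves only one factor. The factors need $\nu-2$ and $2$ equalities, so the system needs $\nu$. However, two rays with nonzero components in $\bR^3_+$ are both positive on one of the six new coalitions. Hence $h=\nu-1$.
\end{example}

The proof of Theorem~\ref{th:struct} occupies the next three subsections.

\subsection{The effect of five equalities}
If five feasible coalitions have the same vector sum as five others, then by Lemma~\ref{lem:gain}(i) equalities on the first five force equalities on the others. So we look for a sum with many representations. Five coalitions drawn independently are not suitable: they typically agree on a fixed proportion of the players, and all representations of their sum coincide on these players. We shall instead draw coalitions which are only pairwise independent, and which disagree on almost every player. The coordinatewise coupling controlled by relative entropy is in the spirit of Marton \cite{mar86}. Related dimension-free estimates for correlated product spaces can be found in \cite{hahomo18}.

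We identify $\{0,1\}^5$ with the subsets of $[5]:=\{1,\ldots,5\}$. For $p\in[0,1]^5$, let $\mu_p$ be the law of five independent bits with means $p_1,\ldots,p_5$, and put $\beta(p):=\sum_i(p_i-\frac12)^2$. An index $i$ is \emph{biased} if $|p_i-\frac12|>\frac1{14}$. Let $\mu$ be the uniform law on $\{0,1\}^5$. Let $\pi$ give mass $\frac1{20}$ to each set of size 1 or 4, and mass $\frac1{40}$ to each set of size 2 or 3.

\begin{lemma}\label{lem:column}
We have $D(\mu_p\|\mu)=O(\beta(p))$. If at most one index is biased, there is a law $\pi_p$ which vanishes at $\emptyset$ and $[5]$, has the same marginal as $\mu_p$ on every pair of bits, and satisfies $D(\pi_p\|\pi)=O(\beta(p))$.
\end{lemma}
\begin{proof}
The first assertion follows from (\ref{eq:kl}), since $\mu_p$ is polynomial in $p$. For a three-element set $A\subseteq[5]$, define the signed measures
\[
\sigma_A:=\sum_{B\subseteq A}(-1)^{|B|}\delta_B,\qquad
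\sigma'_A:=\sum_{B\subseteq A}(-1)^{|B|}\delta_{[5]\setminus B},
\]
where $\delta_B$ is the unit mass at $B$. Both annihilate every function of at most two bits. Let $\pi_p$ be the average of
\[
\mu_p-\mu_p(\emptyset)\,\sigma_A-\mu_p([5])\,\sigma'_A
\]
over all triples $A$ of unbiased indices. It has total mass one and the required marginals, and it vanishes at $\emptyset$ and $[5]$.

Let us check that $\pi_p\geq0$. Apart from $\emptyset$ and $[5]$, mass is removed only from pairs $B$ of unbiased indices and from their complements. There are at least four unbiased indices, so $B$ lies in at most half of the triples. Thus $B$ loses at most $\frac12\mu_p(\emptyset)$, whereas $\mu_p(B)\geq(\frac34)^2\mu_p(\emptyset)$. Complements are treated in the same way.

If no index is biased, $\pi_p$ is given by a fixed polynomial in $p$, whose value at $(\frac12,\ldots,\frac12)$ is $\pi$. The estimate then follows from (\ref{eq:kl}). If one index is biased, then $D(\pi_p\|\pi)\leq\log40$ and $\beta(p)\geq14^{-2}$.
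\end{proof}

\begin{lemma}\label{lem:five}
Let $W\subseteq\bR^N$ be a subspace of dimension $d$, and $t\geq1$. Let $\cX_1,\ldots,\cX_5\subseteq\cF$ lie in $W$ and have at least $2^{d-t}$ members each. Then there are $S_i\in\cX_i$ such that $E(\{S_1,\ldots,S_5\})\cap W$ has codimension at most $c_1t^2$ in $W$.
\end{lemma}
\begin{proof}
Using a coordinate set, identify $W$ with $\bR^d$, so that $\cX_i\subseteq\{0,1\}^d$. Let $A$ be the set of $5\times d$ matrices whose $i$th row belongs to $\cX_i$ for each $i$.

For $x\in\cX_i$, consider the members of $\cX_i$ agreeing with $x$ before position $j$, and let $p_{ij}(x)$ be the proportion of them with a 1 in position $j$. Put
\[
b_j:=\sum_{i=1}^5\bE\big(p_{ij}(x^i)-\tfrac12\big)^2,
\]
where $x^i$ is uniform on $\cX_i$. The entropy of $x^i$ is at least $d-t$, so the chain rule gives $\sum_jb_j\leq5t$. Let $\theta:=1/(5\cdot14^4\,t)$ and $Z:=\{j\mid b_j>\theta\}$. Then $|Z|\leq5t/\theta=O(t^2)$. Let $Q$ be the law of a matrix with independent columns, of law $\mu$ in $Z$ and of law $\pi$ outside $Z$. We first prove that
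\begin{equation}\label{eq:hit}
Q(A)\geq2^{-O(t)} .
\end{equation}

Build a random matrix column by column. Before column $j$, the rows built so far determine $p=(p_{1j},\ldots,p_{5j})$. Call step $j$ \emph{exceptional} if $j\notin Z$ and at least two indices are biased. Draw column $j$ from $\mu_p$ if $j\in Z$ or the step is exceptional, and from $\pi_p$ otherwise. In all cases, given the past, any two entries of the column are independent, and the mean $p_{ij}$ of each depends only on its own row. By induction on $j$, row $i$ is uniform on $\cX_i$ and any two rows are independent.

By Markov's inequality, the probabilities that the five indices are biased at step $j$ add up to at most $14^2b_j$. By pairwise independence, the probability that some step is exceptional is at most
\[
\sum_{j\notin Z}\tfrac12\,(14^2b_j)^2\leq\tfrac12\cdot14^4\,\theta\cdot5t=\tfrac12 .
\]
Now modify the process: from the first exceptional step on, that step included, draw the columns as under $Q$. Let $P$ be the resulting law. The two processes agree before this step, so $P(A)\geq\frac12$. In the chain rule for $D(P\|Q)$, only the steps preceding it contribute. By Lemma~\ref{lem:column}, $D(P\|Q)=O(\sum_jb_j)=O(t)$. Now (\ref{eq:hit}) follows from (\ref{eq:kl}).

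Choose a vector $s$ of column sums, of positive probability under $Q$, such that $Q(A\mid s)\geq Q(A)$. Let $A_s$ be the set of matrices of $A$ with column sums $s$, and let $V$ be the span of all their rows. A matrix of $A_s$ is determined by its columns in a coordinate set for $V$. On the other hand, under $Q$ conditioned on $s$ the columns are independent, and each column outside $Z$ is uniform on at least five values. Hence
\[
Q(A\mid s)\leq5^{-(d-\dim V-|Z|)} .
\]
With (\ref{eq:hit}), this gives $d-\dim V\leq|Z|+O(t)=O(t^2)$.

Let $S_1,\ldots,S_5$ be the rows of any matrix of $A_s$. Their sum $s$ belongs to $E(\{S_1,\ldots,S_5\})$. By Lemma~\ref{lem:gain}(i), so does every row of every matrix of $A_s$, and therefore all of $V$.
\end{proof}

\subsection{Finding almost all the rays}
The next step lowers the codimension from $O(t^2)$ to nearly $t$, using far fewer than $t$ equalities when $t$ is large.

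\begin{lemma}\label{lem:face}
Let $W\subseteq\bR^N$ be a subspace of dimension $d$, and $t\geq1$. Let $\cX\subseteq\cF$ lie in $W$, with $|\cX|\geq2^{d-t}$. Then there is $\cT\subseteq\cX$ such that
\[
|\cT|\leq c_2t^{2/3}\qquad\text{and}\qquad\dim E(\cT)\geq d-t-c_2t^{2/3}.
\]
\end{lemma}
\begin{proof}
Again identify $W$ with $\bR^d$ by a coordinate set. Let $\gamma(\cT)$ be the codimension of $E(\cT)\cap W$ in $W$. We claim that, for any $\cT$ and $\ell\geq1$, adding at most $\ell$ members of $\cX$ to $\cT$ yields a collection $\cT'$ with
\begin{equation}\label{eq:step}
\gamma(\cT')\leq t+\frac{\log(\ell+1)}{\ell}\,\gamma(\cT).
\end{equation}

Put $\gamma:=\gamma(\cT)$, and choose a set $I$ of $\gamma$ coordinates such that $\bR^d=(E(\cT)\cap W)\oplus\bR^I$. Some subcollection $\cY\subseteq\cX$ of size at least $2^{\gamma-t}$ is constant outside $I$. The sums of $\ell$-tuples from $\cY$ take at most $(\ell+1)^\gamma$ values, so at least $|\cY|^\ell(\ell+1)^{-\gamma}$ tuples have the same sum. If $\cZ$ is the set of coalitions occurring in these tuples, then
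\[
\log|\cZ|\geq\gamma-t-\gamma\,\frac{\log(\ell+1)}{\ell}.
\]
Let $\cT'$ be obtained by adding one of these tuples to $\cT$. By Lemma~\ref{lem:gain}(i), $\cZ$ lies in $E(\cT')$. The differences of members of $\cZ$ belong to $\bR^I$, and span a subspace of dimension at least $\log|\cZ|$ by Section~\ref{sec:cube}. This proves (\ref{eq:step}).

Start with the coalitions given by Lemma~\ref{lem:five} for $\cX_1=\cdots=\cX_5=\cX$, so that $\gamma\leq c_1t^2$. With $\ell=7$, inequality (\ref{eq:step}) replaces $\gamma$ by at most $t+\frac37\gamma$. After $O(\log(2t))$ such steps we have $\gamma\leq2t$. A last step with $\ell=\lceil\sqrt t\,\rceil$ gives $\gamma\leq t+O(\sqrt t\log(2t))$. In total $O(\sqrt t)$ coalitions have been used.
\end{proof}

We apply this lemma to the largest class of a maximum family of separated rays. The error term is sublinear in $\nu-h$, and Lemma~\ref{lem:np} bounds $\nu-h$ in terms of this error.

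\begin{theorem}\label{th:near}
If $\cF$ has full rank and $|\cF|\geq(\nu+1)2^{n-\nu-s}$ for some $s\geq0$, then $\nu-h\leq3s+c_3$.
\end{theorem}
\begin{proof}
Put $e:=\nu-h$, and take $h$ separated rays. There are $h+1\leq\nu+1$ classes, so one of them has at least $2^{k-s}$ members. It lies in a subspace of dimension $d$, where
\[
k-s\leq d\leq n-h+1=k+e+1 .
\]
Apply Lemma~\ref{lem:face} to this class with $t:=d-k+s+1$, noting that $1\leq t\leq e+s+2$. We get $\cT$ with $|\cT|\leq c_2t^{2/3}$ and $g(\cT)\geq k-s-1-2c_2t^{2/3}$. By Lemma~\ref{lem:np}(ii),
\[
e\leq2s+2+5c_2(e+s+2)^{2/3}\leq2s+\tfrac14(e+s)+O(1).
\]
Hence $e\leq3s+O(1)$.
\end{proof}

\subsection{Finding the remaining rays}
It remains to remove a bounded defect. For this we take the coalitions from distinct classes. A normal collection has to meet every class $\cF_i$, $i\geq1$, in any case, so no equality is wasted.

\begin{proof}[Proof of Theorem~\ref{th:struct}]
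Suppose $|\cF|>(\nu+c)2^{k-2}$. Theorem~\ref{th:near} with $s=2$ gives $\nu-h\leq e_0:=6+c_3$. Define
\[
\gamma_0:=\lceil c_1(e_0+7)^2\rceil,\qquad M:=5+\gamma_0(\gamma_0+1),\qquad
c:=(3M+\gamma_0+6)\,2^{e_0+3}.
\]
Fix separated rays $r_1,\ldots,r_h$. Every class lies in a subspace of dimension at most $k+e_0+1$, so it has at most $2^{k+e_0+1}$ members. Call a class $\cF_i$, $i\geq1$, \emph{large} if $|\cF_i|\geq2^{k-2}$. If there are $L$ large classes, then
\[
|\cF|\leq(L+1)2^{k+e_0+1}+\nu2^{k-2}.
\]
By the choice of $c$, this implies $L\geq2M+5$.

A \emph{transversal} is a collection $\cT\subseteq\cF\setminus\cF_0$ with at most one member in each class. Put $R(\cT):=E(\cT)\cap W_\emptyset$, a subspace containing $1_N$. The members of a transversal are linearly independent modulo $W_\emptyset$. Hence
\begin{equation}\label{eq:R}
\dim R(\cT)\leq g(\cT)\leq k .
\end{equation}

\emph{Claim.} Given at most $2M$ forbidden classes, there is a transversal $\cT$ avoiding them, with $|\cT|\leq M$ and $\dim R(\cT)=k$.

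Choose five large classes which are not forbidden, and let $I$ be the set of their indices. They lie in $W_I$, which has dimension at most $k+e_0+5$. Lemma~\ref{lem:five} with $t=e_0+7$ gives a transversal $\cT$ of five coalitions such that $E(\cT)\cap W_I$ has codimension at most $\gamma_0$ in $W_I$. So $R(\cT)$ has codimension at most $\gamma_0$ in $W_\emptyset$.

Call a class $\cF_i$, $i\geq1$, \emph{split} if it has two members $S_i,S_i'$ such that
\[
u_i:=\frac{1_{S_i}}{r_i(S_i)}-\frac{1_{S'_i}}{r_i(S'_i)}\notin R(\cT).
\]
Note that $u_i\in W_\emptyset$. Suppose that $\gamma_0+1$ split classes are neither forbidden nor met by $\cT$. Their vectors $u_i$ are dependent modulo $R(\cT)$. Exchanging $S_i$ and $S_i'$ where needed, we get $\sum_{i\in I'}\lambda_iu_i\in R(\cT)$ for some nonempty set $I'$ of their indices and some $\lambda_i>0$. Add the coalitions $S'_i$, $i\in I'$, to $\cT$, and let $\cT'$ be the resulting transversal. By Lemma~\ref{lem:gain}(i), each $S_i$, $i\in I'$, lies in $E(\cT')$. Thus $u_i\in R(\cT')$, and $R(\cT')$ is strictly larger than $R(\cT)$.

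This step can be made at most $\gamma_0$ times. We end with a transversal $\cT$ avoiding the forbidden classes, with $|\cT|\leq M$ and at most $3M+\gamma_0$ split classes. A class $\cF_i$, $i\geq1$, which is not split lies in $R(\cT)+\bR_{>0}w_i$, where $w_i$ is the characteristic vector of any of its members. These vectors $w_i$ are independent modulo $R(\cT)$. If $\dim R(\cT)\leq k-1$, then by (\ref{eq:count}) these classes have at most $(\nu+1)2^{k-2}$ members in all. Adding $\cF_0$ and the split classes, we would get
\[
|\cF|\leq(\nu+1)2^{k-2}+(3M+\gamma_0+1)2^{k+e_0+1}\leq(\nu+c)2^{k-2},
\]
contrary to our assumption. This proves the claim.

Applying the claim three times, we obtain transversals $\cT_1,\cT_2,\cT_3$ which use pairwise disjoint sets of classes, with $\dim R(\cT_a)=k$ for $a=1,2,3$. Their union $\cT$ is a transversal, and $R(\cT)$ contains each $R(\cT_a)$. By (\ref{eq:R}), all four subspaces are equal, say to $R$. Also by (\ref{eq:R}), $g(\cT_a)=k$. Hence $E(\cT_a)$ is spanned by $R$ and $\cT_a$, and $\cT_a$ is simplicial by Lemma~\ref{lem:np}(i).

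Extend $\cT$ by feasible coalitions to a basis $\cB$ of $\bR^N/R$. Then $|\cB|=\nu$. For each $a$, the collection $\cB\setminus\cT_a$ is a basis of $\bR^N/E(\cT_a)$ made of feasible coalitions. Since $\cT_a$ is simplicial, it represents all the half-lines in this quotient. Expand any $S\in\cF$ in the basis $\cB$, modulo $R$. We have just seen that at most one coefficient outside $\cT_a$ is nonzero, and that such a coefficient is positive. But any two members of $\cB$ both lie outside one of $\cT_1,\cT_2,\cT_3$. So $S$ has at most one nonzero coefficient altogether, and it is positive. As $1_N\in R$, the basis dual to $\cB$ consists of $\nu$ separated rays.
\end{proof}

\subsection{The number of equalities}
The value $\nu=2$ can be treated directly. The next lemma says that one equality suffices as soon as more than half of the coalitions are feasible.

\begin{lemma}\label{lem:two}
If $\nu\geq2$, then $|\cF|\leq2^{n-1}$.
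\end{lemma}
\begin{proof}
Let $K:=\{z\in\bR^N\mid\langle x,z\rangle\geq0\text{ for all }x\in\cC(0)\}$, and put $\Delta:=\partial K\cup(-\partial K)$. Rays exist, and an interior point of $K$ has a positive product with every ray. Hence no interior point of $K$ lies in $\Delta$. For $S\in\cF$, the collection $\{S\}$ is not normal, so $2\cdot1_S-1_N\in\partial K$. It therefore suffices to bound the size of $V:=\partial K\cap\{\pm1\}^N$.

We first find a nonempty $J\subseteq N$ such that no vector with entries $\pm1$ on $J$ and $0$ elsewhere lies in $\Delta$. If $1_j\notin\Delta$ for some player $j$, take $J=\{j\}$. Otherwise choose signs so that $f_j:=\pm1_j\in K$ for all $j$, and write $f_A:=\sum_{j\in A}f_j$. Then $f_N$ is interior to $K$. Let $J$ be minimal such that $f_J$ is interior to $K$, so that $\pm f_J\notin\Delta$. If $A$ is a nonempty proper subset of $J$, then $f_A-f_{J\setminus A}\notin K$, since otherwise adding $f_J$ would show that $f_A$ is interior. By symmetry this vector is not in $-K$ either. So $J$ has the required property.

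The set $\Delta$ is invariant under nonzero scalings, and under translation by $K\cap(-K)$. Therefore, changing the signs on $J$ maps $V\cap(-V)$ injectively to sign vectors outside $\Delta$. Consequently
\[
2|V|=|V\cup(-V)|+|V\cap(-V)|\leq2^n .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $\nu_0$ such that the following holds for every set system $\cF$ of full rank on $n$ players.
\begin{itemize}
\item[(i)] If $\nu\leq2$ or $\nu\geq\nu_0$, then $|\cF|\leq(\nu+2)2^{n-\nu-1}$. For $\nu\geq\nu_0$, equality holds if and only if $\cF$ is a block system.
\item[(ii)] For every value of $\nu$, we have $|\cF|\leq(\nu+c)2^{n-\nu-1}$. In particular, if $|\cF|=2^{n-t}$, then
\[
\nu\leq t+\log(t+1)+O(1).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Take $\nu_0:=\lceil c\rceil$. Tight systems are covered by Theorem~\ref{th:tight}. They include all systems with $\nu\leq1$, since a single ray is a separated family. Lemma~\ref{lem:two} gives the bound for $\nu=2$. If $\cF$ is not tight, Theorem~\ref{th:struct} gives $|\cF|\leq(\nu+c)2^{n-\nu-2}$, which is strictly less than $(\nu+2)2^{n-\nu-1}$ when $\nu\geq\nu_0$. This proves (i) and the first part of (ii).

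Taking logarithms, $\nu\leq t+\log(\nu+c)$. This gives first $\nu\leq2t+O(1)$, and then the stated bound by substitution.
\end{proof}

For $\cH_{n,\nu}$ we have $t=\nu+1-\log(\nu+2)$, hence $\nu\geq t+\log(t+1)-1$. So (ii) is optimal up to the additive constant.

\begin{remark}
The constant $\nu_0$ given by the proof is very large, and we have not tried to reduce it. We conjecture that the inequality in (i) holds for every $\nu$. For $3\leq\nu<\nu_0$, we have proved it only for tight systems.
\end{remark}

\subsection{The case of regular set systems}
A set system is \emph{regular} if every maximal chain from $\emptyset$ to $N$ has length $n$. Such a system has full rank. In this family the extremal system is unique.

\begin{corollary}
Let $\nu_0\leq\nu<n$. Among the regular set systems on $n$ players which need exactly $\nu$ equalities, $\cH_{n,\nu}$ is the only one of maximum size, up to renaming the players.
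\end{corollary}
\begin{proof}
The lattice $\cH_{n,\nu}$ is regular, so by Theorem~\ref{th:main} a system of maximum size is a regular block system. Suppose that it has two blocks $B,B'$ of size at least two, and let $A$ be special in $B$. No feasible coalition lies strictly between $A$ and $A\cup B'$, which contradicts regularity. So exactly one block $B$ is not a singleton, and $|B|=\nu+1$. A maximal chain through $B$ contains $\nu$ nonempty proper subsets of $B$. These are all the special sets, which therefore form a chain.
\end{proof}

\begin{remark}
Regular systems cannot be reduced to lattices by closing them under union and intersection. The regular system $\{\emptyset,1,3,12,23,123,1234\}$ has the extremal ray $(1,-1,1,-1)$, which is negative on $12\cap23$. Thus Theorem 7 and Corollary 1 in the arXiv version of \cite{gra11} need an additional hypothesis. We do not use them.
\end{remark}

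\subsection{The case of 0/1 cones and polytopes}
We close with a geometric form of our results. Below, the $\ell$ points need not be distinct.

\begin{theorem}\label{th:geom}
Let $\ell\geq\nu_0$ and $X\subseteq\{0,1\}^d$.
\begin{itemize}
\item[(i)] If $X$ spans $\bR^d$ and any $\ell$ points of $X$ lie in a common proper face of the cone generated by $X$, then $|X|\leq(\ell+2)2^{d-\ell-1}$.
\item[(ii)] If $\mathrm{conv}(X)$ has dimension $d$ and any $\ell$ points of $X$ lie on a common facet of $\mathrm{conv}(X)$, then $|X|\leq(\ell+1)2^{d-\ell}$.
\end{itemize}
The bounds are attained for $d\geq\ell+1$ and $d\geq\ell$, respectively.
\end{theorem}
\begin{proof}
We prove (i) under the weaker assumption $\ell\geq\nu_0-1$. Regard $X$ as a collection of subsets of $\{1,\ldots,d\}$, add a player $n:=d+1$, and put $\cF:=X\cup\{\emptyset,N\}$. This system has full rank. Dropping the last coordinate identifies $\cC(0)$ with the cone of linear forms which are nonnegative on $X$. So the hypothesis says that $\nu\geq\ell+1\geq\nu_0$.

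If $\cF$ is not tight, Theorem~\ref{th:struct} gives $|X|\leq(\nu+c)2^{d-\nu-1}\leq(\nu+1)2^{d-\nu}$. If $\cF$ is tight, take $R$ and $w_1,\ldots,w_\nu$ as in the proof of Theorem~\ref{th:tight}. The coalitions lying in $R$ are closed under complementation, so only half of them avoid player $n$. By (\ref{eq:count}),
\[
|X|\leq\tfrac12q_0+q_1+\cdots+q_\nu\leq(\nu+1)2^{k-1}=(\nu+1)2^{d-\nu}.
\]
Since $(\nu+1)2^{-\nu}$ is nonincreasing, (i) follows in both cases.

For (ii), reflect the cube so that $0\in X$. Any $\ell-1$ points of $X$ lie on a facet together with $0$, hence in a proper face of the cone generated by $X$. Apply (i) with $\ell-1$.

The bounds are attained by the sets of vectors having at most one 1 among the first $\ell+1$ coordinates, respectively among the first $\ell$ coordinates.
\end{proof}

If $X$ is closed under taking subsets and covers $\{1,\ldots,d\}$, its cone is the nonnegative orthant. The hypothesis of (i) then says that no $\ell$ members of $X$ cover $\{1,\ldots,d\}$. For $\ell\geq\nu_0$, the theorem of Brace and Daykin is thus the special case of Theorem~\ref{th:geom}(i) in which the cone is the orthant.

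\end{document}
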